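\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\let\theta\vartheta
\newcommand{\R}{\mathbb{R}}
\newcommand{\dn}{\partial_{\mathbf n}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\Hz}{\ensuremath{\mathbf{(H_0)}}}
\newcommand{\Ho}{\ensuremath{\mathbf{(H_1)}}}
\newcommand{\HU}{\ensuremath{\mathbf{(U)}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A short proof of proportional boundary stabilization for a
linearized Cahn--Hilliard system with prescribed mass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
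Colli, Gilardi and Munteanu stated that, under two assumptions on the
multiplicity of its nonpositive eigenvalues, a linearized Cahn--Hilliard
system is exponentially stabilized by an explicit feedback acting on the
heat flux through part of the boundary. As printed, the statement is false,
because no heat flux can change the mass of the order parameter. We give a
short proof of the decay estimate for all square integrable data having the
mass of the target. The feedback is theirs, with the mass mode removed and
the sign and normalization corrected. Their assumptions are replaced by a
weaker condition on the traces of the eigenvectors. Both this condition and
the restriction on the mass are necessary, whatever control is used. The
proof rests on a $2\times2$ matrix, one matrix identity and one energy
estimate, and needs no lifting of the boundary data.
\end{abstract}

\section{Introduction}

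Let $\Omega$ be a bounded connected open subset of $\R^d$, $d\ge1$, whose
smooth boundary $\Gamma$ is the disjoint union of two measurable sets
$\Gamma_1$ and $\Gamma_2$, the first of positive surface measure. The
conserved phase field system \cite{Cag} reads
\begin{equation}\label{sys}
 (\theta+l_0\varphi)_t-\Delta\theta=0,\qquad \varphi_t-\Delta\mu=0
 \qquad\text{in }(0,\infty)\times\Omega,
\end{equation}
where $\mu=-\nu\Delta\varphi+F'(\varphi)-\gamma_0\theta$. We impose the
boundary and initial conditions
\begin{equation}\label{bc}
\left\{
\begin{array}{l}
 \dn\varphi=\dn\mu=0\ \text{ on }\Gamma,\qquad
 \dn\theta=u\ \text{ on }\Gamma_1,\qquad
 \dn\theta=0\ \text{ on }\Gamma_2,\\[1mm]
 \varphi(0)=\varphi_o,\qquad\theta(0)=\theta_o .
\end{array}
\right.
\end{equation}
The unknowns are the order parameter $\varphi$, the temperature $\theta$ and
the chemical potential $\mu$, and the heat flux $u$ is the control. The
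constants $\nu,l_0,\gamma_0$ are positive, $F(r)=(r^2-1)^2/4$, and $\dn$ is
the outward normal derivative.

Fix a stationary solution
$(\varphi_\infty,\theta_\infty)\in H^4(\Omega)\times H^2(\Omega)$
corresponding to $u=0$. Its temperature $\theta_\infty$ and its chemical
potential $\mu_\infty$ are constant. The \emph{linearized system} is
\eqref{sys}--\eqref{bc} with
\begin{equation}\label{lin}
 \mu=-\nu\Delta\varphi+F'(\varphi_\infty)+f\,(\varphi-\varphi_\infty)
 -\gamma_0\theta ,
\end{equation}
where $f$ is a real constant. Colli, Gilardi and Munteanu \cite{CGM} take
for $f$ the mean value of $F''(\varphi_\infty)$; here $f$ is arbitrary.
Their main result, \cite[Theorem~2.1]{CGM}, asserts that under the spectral
assumptions \Hz{} and \Ho{} recalled below, an explicit feedback yields
\begin{equation}\label{goal}
 \|(\varphi(t),\theta(t))-(\varphi_\infty,\theta_\infty)\|
 \le Ce^{-\omega t}
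 \|(\varphi_o,\theta_o)-(\varphi_\infty,\theta_\infty)\|,\qquad t\ge0,
\end{equation}
in the norm of $L^2(\Omega)\times L^2(\Omega)$, for some $C,\omega>0$ and
all initial data.

This assertion cannot be proved as it stands. The second equation in
\eqref{sys} and the condition $\dn\mu=0$ make $\int_\Omega\varphi$ constant
in time for every $u$. Hence \eqref{goal} is impossible unless
\begin{equation}\label{mass}
 m:=\frac1{|\Omega|}\int_\Omega(\varphi_o-\varphi_\infty)\,dx
\end{equation}
vanishes. Our aim is a short proof of Theorem~\ref{main} below, which gives
\eqref{goal} for \emph{all} square integrable data with $m=0$ and identifies
the limit when $m\ne0$. It assumes a condition \HU{} which follows from
\Hz{} and \Ho{}, and without which some data with $m=0$ cannot be steered to
the target by any control. The feedback is
\begin{equation}\label{feedback}
 u(t,x)=-\frac1{\alpha_0}\,\ip{\Lambda_S\bA Z(t)}{\Psi(x)}_n,
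 \qquad x\in\Gamma_1,\qquad \alpha_0:=\sqrt{\gamma_0/l_0}\,.
\end{equation}
Here $Z(t)\in\R^n$ lists the components of the deviation from the target
along the nondecaying modes other than the mass mode, $\Psi$ is a vector of
traces of Neumann eigenfunctions, and $\Lambda_S,\bA$ are the constant
matrices in \eqref{matrices}--\eqref{W}. This is the feedback of
\cite[Proposition~2.1]{CGM} with two changes. We insert the factor
$-1/\alpha_0$, and we drop the mass mode together with the eigenvalue shift
that it required. Section~\ref{printed} shows that the original sign always
produces growing solutions with $m=0$, and that the first change alone is
not enough.

As for earlier work, internal stabilization of the nonlinear system is
treated in \cite{BCGM,AFR}, and we borrow from \cite{BCGM} the change of
unknowns that makes the linear problem symmetric. Proportional boundary
feedbacks go back to Barbu \cite{Bar}. The matrices in \eqref{feedback}, the
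reduced equation \eqref{reduced} and its Lyapunov function are due to
Munteanu \cite{Mun}; see also \cite{MunBook}. Acting on finitely many modes
only is the classical method of Triggiani \cite{Tri}, and \HU{} is the
Fattorini--Hautus test \cite{Fat,BT} for our problem. The general theory
built on this test obtains feedbacks from pole assignment or Riccati
equations, by way of analytic semigroups with unbounded control operators.
A recent instance is \cite{Pri}, where the mass obstruction is noted for a
Cahn--Hilliard equation with dynamic boundary conditions.

Apart from the correction, our contribution is a shorter route to the
explicit feedback. The argument of \cite{CGM} describes the eigenspaces
through the roots of a cubic. It then solves one nonlocal elliptic system
for each nondecaying mode and subtracts these liftings from the state, which
brings in the time derivative of the control. For the invertibility of the
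relevant matrix and for the decay of the modes it refers to \cite{Mun}. The
liftings and the shift are also present in the later version \cite{LMP} of
the method. Here the eigenvectors are read off from a symmetric $2\times2$
matrix, the reduced equation follows directly from the weak formulation, and
a single energy inequality bounds the whole state. No auxiliary boundary
value problem is solved, and no parameter has to be large. Beyond basic
facts on Sobolev spaces and the Neumann Laplacian, we quote only Lions'
existence theorem and unique continuation for a scalar second order elliptic
equation, on which \cite{CGM} relies as well.

\section{Construction of the proportional feedback}

We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the scalar product and the norm
of $L^2(\Omega)$ and of its powers, and we add the subscript $0$ for those
of $L^2(\Gamma_1)$. In $\R^n$ we use $\ip\cdot\cdot_n$ and $|\cdot|$. The
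letters $c,C$ denote positive constants independent of time and of the
initial data.

Following \cite{BCGM}, put $\gamma:=\alpha_0l_0=\gamma_0/\alpha_0$ and
\begin{equation}\label{change}
 y:=\varphi-\varphi_\infty,\qquad
 z:=\alpha_0(\theta-\theta_\infty+l_0y),\qquad X:=(y,z).
\end{equation}
Since $\alpha_0(\theta-\theta_\infty)=z-\gamma y$, the linearized system
becomes
\[
 y_t=\Delta\mu,\qquad
 \mu-\mu_\infty=-\nu\Delta y+fy-\gamma(z-\gamma y),\qquad
 z_t=\Delta(z-\gamma y),
\]
with $\dn y=\dn\mu=0$ on $\Gamma$, $\dn z=\alpha_0u$ on $\Gamma_1$ and
$\dn z=0$ on $\Gamma_2$. Let
\[
 H:=L^2(\Omega)\times L^2(\Omega),\qquad
 V:=\{y\in H^2(\Omega):\dn y=0\text{ on }\Gamma\}\times H^1(\Omega).
\]
By elliptic regularity, $\|X\|_V^2:=\|X\|^2+\|\Delta y\|^2+\|\nabla z\|^2$
defines a norm on $V$ equivalent to the usual one. Green's formula leads to
the weak formulation
\begin{equation}\label{weak}
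 \ip{X'}{\tilde X}+a(X,\tilde X)=\alpha_0\ip u{\tilde z}_0
 \qquad\text{for all }\tilde X=(\tilde y,\tilde z)\in V,
\end{equation}
where the first bracket is the duality between $V'$ and $V$, and
\[
 a(X,\tilde X):=\nu\ip{\Delta y}{\Delta\tilde y}
 +f\ip{\nabla y}{\nabla\tilde y}
 +\ip{\nabla(z-\gamma y)}{\nabla(\tilde z-\gamma\tilde y)} .
\]
Controls are taken in $L^2_{\rm loc}([0,\infty);L^2(\Gamma_1))$. A
\emph{solution} is a function that belongs to
$L^2(0,T;V)\cap H^1(0,T;V')$ for every $T>0$, satisfies \eqref{weak} for
a.e.\ $t$, and takes the initial value $X_o\in H$ determined by
\eqref{change}. Such a function is continuous with values in $H$, and
$\frac d{dt}\|X\|^2=2\ip{X'}X$.

The form $a$ is symmetric and continuous on $V$. From
$\|\nabla(z-\gamma y)\|^2\ge\frac12\|\nabla z\|^2-\gamma^2\|\nabla y\|^2$
and $\|\nabla y\|^2\le\|y\|\,\|\Delta y\|$ we obtain, for some $c_0>0$,
\begin{equation}\label{garding}
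 a(X,X)+c_0\|X\|^2\ge c\|X\|_V^2\qquad\text{for all }X\in V .
\end{equation}

\subsection{Exponential decay for the linearized system}

Let $\{e_k\}_{k\ge0}$ be an orthonormal basis of $L^2(\Omega)$ with
$-\Delta e_k=\kappa_ke_k$, $\dn e_k=0$ and
$0=\kappa_0<\kappa_1\le\kappa_2\le\cdots$. As in \cite{CGM}, we use the
known fact (see Remark~\ref{UC}) that
\begin{equation}\label{ucp}
 \text{a nonzero Neumann eigenfunction cannot vanish a.e.\ on }\Gamma_1 .
\end{equation}

For $\xi\in\R^2$ and $\tilde X\in V$, integration by parts gives
\begin{equation}\label{block}
 a(\xi e_k,\tilde X)=\ip{M(\kappa_k)\xi\,e_k}{\tilde X},\qquad
 M(\kappa):=\kappa
 \begin{pmatrix}\nu\kappa+f+\gamma^2&-\gamma\\-\gamma&1\end{pmatrix}.
\end{equation}
For each $k$ we multiply $e_k$ by two orthonormal eigenvectors of
$M(\kappa_k)$, taking $(1,0)$ and $(0,1)$ when $k=0$. This produces an
orthonormal basis $\{w_j\}_{j\ge0}$ of $H$ with
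$a(w_j,\cdot)=\lambda_j\ip{w_j}\cdot$. We reserve the index $0$ for the
\emph{mass mode} $w_0:=(e_0,0)$, for which $\lambda_0=0$. Since
$M(\kappa)\ge\frac\kappa2I$ for large $\kappa$, the other eigenvalues can be
ordered as
\[
 \lambda_1\le\dots\le\lambda_n=0<\lambda_{n+1}\le\lambda_{n+2}\le\cdots .
\]
By \eqref{garding}, $a+c_0\ip\cdot\cdot$ is an equivalent scalar product on
$V$, and the $w_j$ are orthogonal and complete for it too. Thus
\begin{equation}\label{parseval}
 a(X,X)=\sum_{j\ge0}\lambda_j\ip X{w_j}^2\qquad\text{for all }X\in V .
\end{equation}
Denote by $\psi_j$ the second component of $w_j$. For $\kappa>0$ the vector
$(1,0)$ is not an eigenvector of $M(\kappa)$, because $\gamma\ne0$. Hence
\begin{equation}\label{psi}
 \text{for every }j\ge1,\ \psi_j\text{ is a nonzero multiple of some }e_k .
\end{equation}

The $\lambda_j$, $j\ge0$, are the eigenvalues of the operator $\mathcal A$
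of \cite{CGM} with $F_l=f+\gamma^2$, since $\mathcal A$ maps $\xi e_k$ to
$M(\kappa_k)\xi\,e_k$. The assumptions made there are
\begin{itemize}
\item[\Hz] the eigenvalue $0$ has multiplicity two;
\item[\Ho] the negative eigenvalues are simple.
\end{itemize}
Together they say that $\lambda_1,\dots,\lambda_n$ are distinct. We need
only the following condition:
\begin{itemize}
\item[\HU] for every $\lambda\le0$, the traces of the functions $\psi_j$
with $1\le j\le n$ and $\lambda_j=\lambda$ are linearly independent in
$L^2(\Gamma_1)$.
\end{itemize}

Choose any numbers $0<\eta_1<\dots<\eta_n$. Set
$\Psi:=(\psi_1,\dots,\psi_n)^T$,
$\Lambda:=\diag(\lambda_1,\dots,\lambda_n)$ and
\begin{gather}
 \bB:=\int_{\Gamma_1}\Psi\Psi^T\,dS,\qquad
 \Lambda_k:=(\eta_kI-\Lambda)^{-1},\qquad
 \Lambda_S:=\sum_{k=1}^n\Lambda_k,\label{matrices}\\
 B_k:=\Lambda_k\bB\Lambda_k,\qquad W:=\sum_{k=1}^nB_k,\qquad
 \bA:=W^{-1}.\label{W}
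\end{gather}
The $B_k$ are symmetric and positive semidefinite. The next lemma shows that
$\bA$ exists under our assumption.

\begin{lemma}\label{lemma}
Assumptions \Hz{} and \Ho{} imply \HU{}, and \HU{} implies that $W$ is
positive definite.
\end{lemma}

\begin{proof}
If $\lambda_1,\dots,\lambda_n$ are distinct, \HU{} only requires each of
$\psi_1,\dots,\psi_n$ to have a nonzero trace on $\Gamma_1$. This holds by
\eqref{psi} and \eqref{ucp}.

Now assume \HU{}, and let $q\in\R^n$ satisfy
\[
 0=\ip{Wq}q_n=\sum_{k=1}^n
 \Big\|\sum_{j=1}^n\frac{q_j\psi_j}{\eta_k-\lambda_j}\Big\|_0^2 .
\]
For a.e.\ $x\in\Gamma_1$, the rational function
$s\mapsto\sum_jq_j\psi_j(x)/(s-\lambda_j)$ vanishes at the $n$ points
$\eta_k$. Its numerator has degree less than $n$, so it vanishes
identically. Its residues $\sum_{j:\,\lambda_j=\lambda}q_j\psi_j(x)$ are
therefore zero, and \HU{} gives $q=0$.
\end{proof}

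The second half of this proof is the usual argument for the invertibility of
a Cauchy matrix. We complete the definition of the feedback \eqref{feedback}
by setting
\[
 Z:=\big(\ip X{w_1},\dots,\ip X{w_n}\big)^T .
\]

\begin{proposition}\label{prop}
Assume \HU{} and let $0<\omega<\min\{\eta_1,\lambda_{n+1}\}$. For every
$X_o\in H$, problem \eqref{weak} with the feedback \eqref{feedback} has a
unique solution. If $\ip{X_o}{w_0}=0$, then
\[
 \|X(t)\|\le Ce^{-\omega t}\|X_o\|,\qquad t\ge0 .
\]
\end{proposition}

\begin{remark}
The feedback is computed from finitely many Neumann eigenpairs. For
$\kappa>0$ the larger eigenvalue of $M(\kappa)$ is positive, and the smaller
one, $\lambda$, has the sign of $\det M(\kappa)=\kappa^2(\nu\kappa+f)$. So
$w_1,\dots,w_n$ consist of $(0,e_0)$ and, for each $k$ with
$0<\kappa_k\le-f/\nu$, the normalization of
$(\kappa_k-\lambda,\gamma\kappa_k)\,e_k$. By \eqref{ucp}, condition \HU{}
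holds whenever equal values among $\lambda_1,\dots,\lambda_n$ come from the
same Neumann eigenvalue, whatever its multiplicity.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop}]
\emph{Existence and uniqueness.} Lions' theorem \cite[Theorem~10.9]{Bre}
states that, if a continuous bilinear form $b$ on $V$ satisfies an
inequality of the type \eqref{garding}, then $\ip{X'}\cdot+b(X,\cdot)=0$ has
exactly one solution in the above class for each $X_o\in H$. The feedback is
linear in $X$, and $\|u\|_0\le C|Z|\le C\|X\|$. Hence
$|\ip u{\tilde z}_0|\le C\|X\|\,\|\tilde X\|_V$ by the trace inequality. By
\eqref{garding} and Young's inequality, the theorem applies to
$b(X,\tilde X):=a(X,\tilde X)-\alpha_0\ip u{\tilde z}_0$.

\smallskip
\emph{Decay of $Z$.} Testing \eqref{weak} with $w_1,\dots,w_n$ gives
\[
 Z'=-\Lambda Z+\alpha_0\int_{\Gamma_1}u\,\Psi\,dS
   =-(\Lambda+\bB\Lambda_S\bA)Z .
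\]
By definition, $\bB\Lambda_k=(\eta_kI-\Lambda)B_k$. We sum over $k$ and
multiply by $\bA$ on the right to get
\begin{equation}\label{reduced}
 \Lambda+\bB\Lambda_S\bA=\sum_k\eta_kB_k\bA,\qquad\text{so that}\qquad
 Z'=-\sum_k\eta_kB_k\bA Z .
\end{equation}
Since $B_k\ge0$ and $\sum_kB_k=\bA^{-1}$, it follows that
\[
 \frac12\frac d{dt}\ip{\bA Z}Z_n
 =-\sum_k\eta_k\ip{B_k\bA Z}{\bA Z}_n\le-\eta_1\ip{\bA Z}Z_n .
\]
As $\bA$ is positive definite, $|Z(t)|\le Ce^{-\eta_1t}\|X_o\|$.

\smallskip
\emph{Decay of $X$.} Since $\lambda_0=0$ and $\psi_0=0$, testing
\eqref{weak} with $w_0$ shows that $\ip{X(t)}{w_0}=0$ for all $t$. Put
$L:=\lambda_{n+1}-\lambda_1$. By \eqref{parseval},
\[
 Q:=a(X,X)+L|Z|^2\ge\lambda_{n+1}\|X\|^2 .
\]
Together with \eqref{garding} and the trace inequality, this gives
$\|z\|_0^2\le CQ$. We test \eqref{weak} with $X$ and use Young's inequality
with $\varepsilon:=1-\omega/\lambda_{n+1}$:
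\[
 \frac12\frac d{dt}\|X\|^2+Q=L|Z|^2+\alpha_0\ip uz_0
 \le\varepsilon Q+C|Z|^2 .
\]
Because $(1-\varepsilon)Q\ge\omega\|X\|^2$, we conclude that
\[
 \frac d{dt}\big(e^{2\omega t}\|X\|^2\big)
 \le Ce^{-2(\eta_1-\omega)t}\|X_o\|^2 .
\]
The right-hand side is integrable on $(0,\infty)$, and the estimate follows.
\end{proof}

Going back to the original unknowns, we arrive at the main result.

\begin{theorem}\label{main}
Consider the linearized system \eqref{sys}--\eqref{lin} with $f\in\R$, and
let $m$ be given by \eqref{mass}.

\smallskip\noindent
{\rm(i)} Assume \HU{}, which is the case if \Hz{} and \Ho{} hold. Let
$0<\eta_1<\dots<\eta_n$ and $0<\omega<\min\{\eta_1,\lambda_{n+1}\}$. For
every $(\varphi_o,\theta_o)\in L^2(\Omega)\times L^2(\Omega)$, the system
with the feedback \eqref{feedback} has a unique solution, and
\[
 \|(\varphi(t),\theta(t))-(\varphi_\infty+m,\theta_\infty-l_0m)\|
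 \le Ce^{-\omega t}
 \|(\varphi_o,\theta_o)-(\varphi_\infty,\theta_\infty)\|
\]
for all $t\ge0$, with $C$ independent of the data. In particular,
\eqref{goal} holds whenever $m=0$.

\smallskip\noindent
{\rm(ii)} If $m\ne0$, no control makes the solution converge to
$(\varphi_\infty,\theta_\infty)$ in $L^2(\Omega)\times L^2(\Omega)$. If
\HU{} fails, the same is true for some data with $m=0$ that are arbitrarily
close to $(\varphi_\infty,\theta_\infty)$.
\end{theorem}

\begin{proof}
(i) The constant pair $(m,0)$ is the orthogonal projection of $X_o$ on
$\R w_0$. It is a stationary solution of the closed loop problem, since its
vector $Z$ is zero. Apply Proposition~\ref{prop} to $X-(m,0)=(y-m,z)$, and
note that $\theta-\theta_\infty+l_0m=z/\alpha_0-l_0(y-m)$.

(ii) Let $w$ be an eigenvector with eigenvalue $\lambda\le0$ whose second
component vanishes a.e.\ on $\Gamma_1$. For every control, \eqref{weak}
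gives $\ip{X(t)}w=e^{-\lambda t}\ip{X_o}w$. So $X(t)$ does not tend to zero
if $\ip{X_o}w\ne0$. When $m\ne0$, take $w=w_0$. When \HU{} fails, such a $w$
exists in the span of $w_1,\dots,w_n$, and we take for $X_o$ a small nonzero
multiple of it.
\end{proof}

\begin{remark}\label{UC}
For completeness, we recall how \eqref{ucp} follows from the strong unique
continuation theorem \cite{AKS,GL}. That theorem says that an $H^1$ solution
of $\operatorname{div}(G\nabla v)+hv=0$ in a ball, with $G$ symmetric,
Lipschitz and uniformly positive definite and $h$ bounded, is zero if it
vanishes to infinite order at an interior point. Let a Neumann eigenfunction
$e\in C^\infty(\overline\Omega)$ vanish a.e.\ on $\Gamma_1$. If $d=1$, then
$e=0$ by uniqueness for ordinary differential equations. If $d\ge2$, use
boundary normal coordinates $(x',x_d)$. The gradient of a smooth function on
$\Gamma$ vanishes a.e.\ on its zero set, so all tangential derivatives of
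$e$ and $\partial_de$ vanish a.e.\ on $\Gamma_1$. The equation expresses
$\partial_d^2e$ through $e$, its tangential derivatives and $\partial_de$.
By induction, all derivatives of $e$ vanish a.e.\ on $\Gamma_1$. Near a
point where they do, reflect $e$ and the metric evenly in $x_d$. The
reflected metric is Lipschitz, and the Neumann condition makes the reflected
function a weak solution of the eigenvalue equation. Hence $e=0$ near that
point, and then in $\Omega$ by analyticity. A quantitative version for
$C^{1,1}$ domains is given in \cite{BZ}.
\end{remark}

\subsection{Comparison with the original statement}\label{printed}

This subsection is not used in the proof above. It accounts for the
differences between Theorem~\ref{main} and the statements in the arXiv text
of \cite{CGM}. We assume \Hz{} and \Ho{} throughout.

\medskip\noindent
\textbf{The mass.} Take $\varphi_\infty=\theta_\infty=0$ and let $\varphi_o$
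be a nonzero constant. For every control,
$\|\varphi(t)\|\ge|\Omega|^{-1/2}|\int_\Omega\varphi(t)|=\|\varphi_o\|$.
This contradicts both Proposition~2.1 and Theorem~2.1 of \cite{CGM}, even
for small data.

\medskip\noindent
\textbf{The form of the system.} Theorem~2.1 of \cite{CGM} is presented as
Proposition~2.1 of that paper rewritten in the original unknowns. However,
it displays $(1,\dots,1)^T$ in place of the vector of traces,
$\theta_\infty-l_0\varphi_\infty$ in place of
$\theta_\infty+l_0\varphi_\infty$, and the potential
$\mu=-\nu\Delta\varphi-\varphi-\gamma_0\theta$. We have followed the
proposition. The displayed potential gives no further case. Indeed,
\eqref{goal} forces the target to be a stationary solution of the linear
system. With that potential this means $\Delta(\varphi_\infty^3)=0$, so
$\varphi_\infty$ is constant. The potential then agrees with \eqref{lin} for
$f=-1$ up to an additive constant, and Theorem~\ref{main} allows this value
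of $f$.

\medskip\noindent
\textbf{The sign.} The feedback of \cite{CGM} uses $N=n+1$ modes, namely
$w_1,\dots,w_{n-1}$ and $(\pm e_0,e_0)/\sqrt2$. Their eigenvalues form the
matrix $D:=\diag(\lambda_1,\dots,\lambda_{n-1},0,0)$. For a fixed
$\delta>0$, the matrices \eqref{matrices}--\eqref{W} are built there from
\[
 D_\delta:=\diag(\lambda_1,\dots,\lambda_{n-1},0,\delta)
\]
in place of $\Lambda$, and from large numbers
$\eta_1<\dots<\eta_N=\eta_1+1$; in particular $\eta_1>\delta$. We mark the
resulting objects with a hat. The matrix $\hat\bA$ exists by the proof of
Lemma~\ref{lemma}. Consider
\[
 u=\frac\rho{\alpha_0}\,\ip{\hat\Lambda_S\hat\bA\hat Z}{\hat\Psi}_N,
 \qquad\rho\in\R .
\]
The choice in \cite[Proposition~2.1]{CGM} is $\rho=\alpha_0$. As in
\eqref{reduced},
\begin{equation}\label{old}
 \hat Z'=(\rho K-D)\hat Z,\qquad
 K:=\hat\bB\hat\Lambda_S\hat\bA=\sum_k\eta_k\hat B_k\hat\bA-D_\delta .
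\end{equation}
An eigenvalue of $\rho K-D$ with positive real part yields an exponentially
growing solution. This solution has $m=0$, because $m$ is a conserved linear
function of $\hat Z$. The numbers $\tr(\hat B_k\hat\bA)$ are nonnegative and
add up to $N$. Hence, for every $\rho>0$,
\[
 \tr(\rho K-D)\ge\rho(N\eta_1-\delta)>0,
\]
and such an eigenvalue exists.

\medskip\noindent
\textbf{The shift.} The choice $\rho=-1$ can fail as well. Let
$\Omega=(0,\pi)$, $\Gamma_1=\{0\}$, $\nu=1/5$, $l_0=\gamma_0=1$,
$\varphi_\infty=0$ and $f=-1$. By \eqref{block}, the negative eigenvalues
are $\lambda_1=(3-\sqrt{29})/5$ and $\lambda_2=(18-2\sqrt{101})/5$,
assumptions \Hz{} and \Ho{} hold, and $N=4$. Here $K$ has rank one, and
$\hat B_k=v_kv_k^T$ with $v_k:=\hat\Lambda_k\hat\Psi(0)$. If $P$ is the
matrix with columns $v_k$, then $\hat\bA=(PP^T)^{-1}$, and \eqref{old} gives
$D_\delta+K=P\diag(\eta_1,\dots,\eta_4)P^{-1}$. Thus
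\[
 p(s):=\det(sI+D_\delta+K)=\prod_{k=1}^4(s+\eta_k).
\]
Let $\chi(s):=\det(sI+D+K)$ be the characteristic polynomial of \eqref{old},
and let $r(s):=(s+\lambda_1)(s+\lambda_2)$. Since $K$ has rank one,
$\det(E+K)=(1+\tr(E^{-1}K))\det E$ for invertible $E$. Comparing the cases
$E=sI+D$ and $E=sI+D_\delta$, we find
\[
 (s+\delta)\chi(s)=s\big(p(s)+\delta K_{44}\,r(s)\big).
\]
Setting $s=-\delta$ gives $\delta K_{44}=-p(-\delta)/r(-\delta)$, where
$r(-\delta)>0$. The coefficient of $s^3$ in $(s+\delta)\chi(s)$ is therefore
\[
 \sum_{i<k}\eta_i\eta_k-\frac1{r(-\delta)}\prod_{k=1}^4(\eta_k-\delta),
\]
which is negative for all large $\eta_1$. A real monic polynomial whose
roots have nonpositive real parts has no negative coefficient. So $\chi$ has
a root with positive real part, and again some solution with $m=0$ grows
exponentially.

\section{Conclusions}

Under \Hz{} and \Ho{}, and more generally under \HU{}, the feedback
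\eqref{feedback} gives the decay estimate stated in \cite{CGM} for every
square integrable datum with the mass of the target. Neither \HU{} nor the
condition on the mass can be removed by choosing another control. Once the
mass mode is set aside, \Hz{} and \Ho{} leave no double eigenvalue to be
split. Moreover, the heat flux enters the weak formulation as a bounded
functional on $V$, so there is nothing to lift. The proof then reduces to
Lemma~\ref{lemma}, the identity \eqref{reduced} and one energy estimate.
Like \cite[Theorem~2.1]{CGM}, our result concerns a linear system with
constant coefficients, and we make no claim about the nonlinear one.

\end{document}
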